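\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\SM}{\textsc{StackMST}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Stackelberg Minimum Spanning Tree Game with $k$ Red Costs\\
Is NP-Hard to Approximate within $k/\mathrm{polylog}\,k$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Stackelberg Minimum Spanning Tree game, or \SM, a graph has red edges
with fixed costs and blue edges that a leader must price. The leader earns the
prices of the blue edges in a minimum spanning tree. Cardinal et al.\ proved
that the problem is APX-hard, and that using a single price gives the
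approximation ratio $\lambda=\min\{k,1+\ln b,1+\ln W\}$. Here $k$ counts the
distinct red costs, $b$ counts the blue edges, and $W$ is the largest ratio of
two red costs.

We show that this ratio is nearly the best possible. For an absolute constant
$C$ and every sufficiently large fixed $k$, \SM\ is NP-hard to approximate
within $k/(\log k)^C$. Unless 3SAT can be solved in time $2^{O(N^\delta)}$ for
every $\delta>0$, it also has no polynomial-time approximation within
$\log x/(\log\log x)^C$, where $x$ is $b$, $W$, or the number of vertices. On
the other hand, a single price is not optimal: we give a polynomial-time
algorithm with ratio $\lambda/2+O(1+\log\lambda)$.
\end{abstract}

\section{Introduction}

A carrier leases links to a client who needs to connect a set of sites. The
client compares the carrier's tariffs with the published tariffs of the
competition, and takes a spanning tree of least total price. The simplest
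policy for the carrier is a flat rate, the same on every link. A flat rate can
lose a logarithmic factor in revenue. This paper asks how much of that loss an
efficient algorithm can recover.

An instance of \SM\ is a multigraph $G=(V,R\cup B)$ on $n$ vertices. The
\emph{red} edges $R$ connect $V$ and have given costs. We take these costs to
be positive, as red edges of cost zero can be contracted. The leader assigns a
price to each of the $b$ \emph{blue} edges $B$. The follower then buys a minimum
spanning tree (MST), breaking ties in favor of blue edges. The \emph{revenue} is
the total price of the blue edges bought, and $\OPT$ is the largest revenue. We
write $k$ for the number of distinct red costs, $W$ for the ratio of the
largest to the smallest, and
\[
\lambda=\min\{k,\,1+\ln b,\,1+\ln W\}.
\]

\paragraph{Related work.}
The game was introduced by Cardinal, Demaine, Fiorini, Joret, Langerman, Newman
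and Weimann~\cite{C11}. They proved APX-hardness with two red costs, and showed
that the best flat rate, which they call \emph{Best-out-of-$k$}, is a
$\lambda$-approximation. They gave a matching integrality gap for a natural
linear program, and asked whether a constant ratio is possible. We know of no
better published bound for general graphs, in either direction.

More is known in special cases. The problem is NP-hard on planar graphs and
polynomial on graphs of bounded treewidth~\cite{C13}. Bil\`o, Gual\`a, Leucci
and Proietti~\cite{BGLP} obtain the ratio $7/4+\varepsilon$ when the red edges
form a tree and all other pairs of vertices are blue edges. The analysis of
flat rates was extended to other pricing games by Briest, Hoefer and
Krysta~\cite{BHK}, and to assortment optimization by Berbeglia and
Joret~\cite{BJ}. When the follower buys a shortest path, hardness within
$2-\varepsilon$ was shown by Briest and Khanna~\cite{BK} and by Chalermsook,
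Laekhanukit and Nanongkai~\cite{CLN}.

Two ideas in our reduction have precedents for other problems. Halperin and
Krauthgamer~\cite{HK} compose a hard instance along the levels of a tree for
Group Steiner Tree, and Sandeep~\cite{San} represents hard set systems by
vectors for multidimensional packing. We do not use their theorems.

\paragraph{Our results.}
We determine the approximability of \SM\ in terms of $k$ up to a factor
polylogarithmic in $k$, assuming $\mathrm{P}\ne\mathrm{NP}$. Below, $C$ is an
absolute constant that we have not tried to optimize.
\begin{enumerate}
\item For every sufficiently large fixed $k$, \SM\ with at most $k$ red costs is
NP-hard to approximate within $k/(\log k)^C$ (Theorem~\ref{thm:k}).
\item Suppose that, for some $\delta>0$, 3SAT on formulas of size $N$ cannot be
solved in time $2^{O(N^\delta)}$. This is weaker than the Exponential Time
Hypothesis. Then for each $x\in\{n,b,W\}$, no algorithm running in polynomial or
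quasi-polynomial time has ratio $\log x/(\log\log x)^C$
(Theorem~\ref{thm:n}). Thus all three terms of $\lambda$ are nearly tight.
\item \SM\ has a polynomial-time approximation with ratio
$\lambda/2+O(1+\log\lambda)$ (Theorem~\ref{thm:alg}). Asymptotically, this
halves each of the three guarantees of Best-out-of-$k$.
\end{enumerate}
Section~\ref{sec:gadget} builds a gadget, Section~\ref{sec:hard} uses it to prove
the first two results, and Section~\ref{sec:alg} presents the algorithm.

\section{Basic Results}

We write $[j]=\{1,\dots,j\}$, and $\log$ is the binary logarithm. We list the red
costs in \emph{decreasing} order, $c_1>\dots>c_k$. A \emph{$t$-cluster} is a
component of the graph on $V$ formed by the red edges of cost less than $c_t$.

By Kruskal's algorithm, the number of blue edges bought at price $x$ is the size
of a largest forest of blue edges of price $x$, once all lighter edges are
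contracted. By~\cite[Lemma~1]{C11}, some optimal solution gives a price in
$\{c_1,\dots,c_k\}$ to each bought edge and the price $\infty$ to the others.

A \emph{hierarchy} consists of partitions $\cP_0=\{V\},\cP_1,\dots,\cP_k$ of $V$
and sets $F_1,\dots,F_k\subseteq B$ such that, for each $t\in[k]$:
\begin{itemize}
\item $\cP_t$ refines $\cP_{t-1}$, and its parts are unions of $t$-clusters;
\item each edge of $F_t$ lies inside a part of $\cP_{t-1}$;
\item $F_t$ is a forest after the parts of $\cP_t$ are contracted.
\end{itemize}
Its \emph{value} is $\sum_t c_t|F_t|$.

\begin{lemma}\label{lem:hier}
$\OPT$ is the largest value of a hierarchy.
\end{lemma}
\begin{proof}
Given optimal prices as above, let $\cP_t$ consist of the components formed by
the edges lighter than $c_t$, and let $F_t$ be the blue edges bought at price
$c_t$. This hierarchy has value $\OPT$. Conversely, in any hierarchy the sets
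$F_t$ are disjoint. Price $F_t$ at $c_t$ and the other blue edges at $\infty$.
Every edge lighter than $c_t$ lies inside a part of $\cP_t$, so all of $F_t$ is
bought.
\end{proof}

We also need two standard facts about supermartingales.

\begin{lemma}\label{lem:mart}
Let $\rho_0=1,\rho_1,\rho_2,\dots$ be a finite nonnegative supermartingale.
\begin{enumerate}
\item[(i)] For $x>0$, the expected number of upcrossings of $[x/2,x]$ is at
most $1$.
\item[(ii)] For $x\ge1$ and $\bar\rho_j=\min\{\rho_j,x\}$, we have
$\sum_j\E\big(\sqrt{\bar\rho_{j+1}}-\sqrt{\bar\rho_j}\big)^2\le1+\ln x$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is Doob's upcrossing inequality~\cite{Wil}. For (ii), note that
$(\bar\rho_j)$ is a supermartingale, and that it stays at $0$ once it gets
there. The function $\psi(u)=u\ln(ex/u)$ is nonnegative and increasing on
$[0,x]$. The inequality $\ln(v/u)\ge2(1-\sqrt{u/v})$ gives, for $u>0$,
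\[
\psi(u)+\psi'(u)(v-u)-\psi(v)=v\ln(v/u)-v+u\ge(\sqrt v-\sqrt u)^2 .
\]
So the $j$th term is at most $\E\psi(\bar\rho_j)-\E\psi(\bar\rho_{j+1})$, and the
sum is at most $\psi(1)$.
\end{proof}

\section{Balanced Sets}\label{sec:gadget}

In this section and the next, $h$ is larger than a suitable absolute constant,
$k=2^h$, and $\varphi$ is a 3CNF formula of size $N\ge2$. All implicit constants
are absolute.

Our gadget is a family of random variables with a common mean. If $\varphi$ is
satisfiable, they split into small groups with nearly constant sums. If not,
disjoint small groups with low variance can cover only a few of them.

\begin{proposition}\label{prop:gadget}
From $\varphi$ and $h$ one can construct integers $q,D\ge2$, a number
$\tau\in(0,1)$, a set $Y$ of $m=qD$ \emph{items}, a set $K$ of $m^{8k}$
\emph{keys}, a finite set $\Omega$, and a function
\[
f:K\times Y\times\Omega\to\{0,1,\dots,2k^2\}.
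\]
The construction takes time $2^{kh^{O(1)}\log N}$, and
\[
q,\,1/\tau\le h^{O(1)},\qquad \log m\le h^{O(1)}\log N,\qquad
hqk^2|\Omega|\le m .
\]
Let $w$ be uniform in $\Omega$. For $S\subseteq K\times Y$ put
$f(S,w)=\sum_{(\kappa,r)\in S}f(\kappa,r,w)$, and call $S$ \emph{balanced} if
$|S|\le4qk^2$ and $\operatorname{Var}f(S,w)<\tau k^4|S|$. Then:
\begin{enumerate}
\item[(a)] $\E f(\kappa,r,w)=k^2$ for all $\kappa$ and $r$.
\item[(b)] If $\varphi$ is satisfiable, $Y$ has a partition into $q$-element
sets $T_1,\dots,T_D$ such that
$\E\,|f(\{\kappa\}\times T_x,w)-qk^2|\le qk/8$ for all $\kappa$ and $x$.
\item[(c)] If $\varphi$ is unsatisfiable and $K'\subseteq K$, then pairwise
disjoint balanced subsets of $K'\times Y$ have total size at most
$|K'|\,m/(8h)$.
\end{enumerate}
\end{proposition}

We first build a hard matching instance whose hyperedges are locally almost
orthogonal. We then obtain $f$ by projecting random signs, approximately, away
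from the span of the hyperedges.

\paragraph{The hypergraph.}
We use the following form of the PCP and parallel repetition
theorems~\cite{ALMSS,Raz}; see~\cite{Fei}. Given $\varphi$ and
$0<\theta\le1/2$, one can construct in time $N^{O(\log(1/\theta))}$ a bipartite
graph with sides $L,L'$, a set of labels for each vertex, and for each edge $uv$
with $u\in L$ a map $g_{uv}$ from the labels of $u$ to those of $v$. All vertices
of $L$ have the same positive degree. Degrees and numbers of labels are at most
$\Delta=\theta^{-O(1)}$. A labeling satisfies $uv$ if $g_{uv}$ maps the label of
$u$ to that of $v$. If $\varphi$ is satisfiable, some labeling satisfies all
edges. Otherwise none satisfies more than a $\theta$ fraction. We take
$\theta=1/(64h)$.

Order $L$. An \emph{option} is a pair $(u,\alpha)$, where $u\in L$ and
$\alpha\in[\Delta]$ is a label of $u$. We turn options into sets by the usual
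device of complementary subsets. For all $u<u'$ in $L$, each common neighbor
$v$, and each label $\beta$ of $v$, create an element. Put it in the options
$(u,\alpha)$ with $g_{uv}(\alpha)=\beta$ and in the options $(u',\alpha')$ with
$g_{u'v}(\alpha')\ne\beta$. The options of $u$ now have a common size, at most
$\Delta^3$. Add new elements, shared by exactly the options of $u$, to bring this
size to $q_0=\Delta^3+1$. There are $q_0|L|$ elements in all.

A labeling that satisfies all edges gives $|L|$ options that partition the
elements. Conversely, pairwise disjoint options belong to distinct vertices and
agree at common neighbors, so some labeling satisfies all edges at these
vertices. If $\varphi$ is unsatisfiable, there are thus at most $\theta|L|$
pairwise disjoint options.

Put
\[
\varepsilon=\frac1{300\Delta^2q_0},\qquad Q=(4\Delta q_0h^2/\varepsilon)^2,\qquad
q=q_0+Q,\qquad \tau=\frac{\varepsilon}{4qh^2}.
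\]
Let $\Gamma$ be the vector space over $\mathbb F_2$ with basis $e_{j,\alpha}$, for
$j\in[Q]$ and $\alpha\in[\Delta]$. The set $Y$ consists of the \emph{real} items
$(x,\gamma)$, where $x$ is an element, and the \emph{padding} items
$(u,j,\gamma)$, where $u\in L$ and $j\in[Q]$. In both cases $\gamma\in\Gamma$.
Each option $(u,\alpha)$ and each $\gamma$ give a hyperedge of size $q$:
\[
\{(x,\gamma):x\text{ is in the option }(u,\alpha)\}\ \cup\
\{(u,j,\gamma+e_{j,\alpha}):j\in[Q]\}.
\]
We have $m=qD$ for $D=|L||\Gamma|$, and $h^4\le\log m\le h^{O(1)}\log N$. Each
item is in at most $2\Delta$ hyperedges. If $\varphi$ is satisfiable, the options
of a satisfying labeling, taken with every $\gamma$, give hyperedges
$T_1,\dots,T_D$ that partition $Y$.

Take one copy of this hypergraph for each key, so that the ground set is
$K\times Y$. Let $M$ be the incidence matrix, with one row per hyperedge. The
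matrix $H=MM^\top-q\,\mathrm{Id}$ records the intersection sizes of distinct
hyperedges. Call a vector \emph{sparse} if it has at most $2^{h^2}$ nonzero
entries. Norms are Euclidean unless indicated.

\begin{lemma}\label{lem:gram}
Every sparse $z$ satisfies $|z|^\top H|z|\le\varepsilon q\|z\|^2$, where $|z|$ is
taken entrywise. In particular,
$(1-\varepsilon)q\|z\|^2\le\|M^\top z\|^2\le(1+\varepsilon)q\|z\|^2$.
\end{lemma}
\begin{proof}
Real items contribute at most $2\Delta q_0$ to each row sum of $H$, hence at most
$2\Delta q_0\|z\|^2$ to the quadratic form.

Two distinct hyperedges share a padding item exactly when they have the same key
and come from $(u,\alpha,\gamma)$ and $(u,\alpha',\gamma')$ with
$\alpha\ne\alpha'$ and $\gamma+\gamma'=e_{j,\alpha}+e_{j,\alpha'}$ for some $j$.
They then share just one. For fixed $\{\alpha,\alpha'\}$, this relation defines a
disjoint union of $Q$-dimensional hypercubes. A subgraph of a hypercube with $s$
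vertices has average degree at most $\log s$~\cite{Hart}. By repeatedly removing
a vertex of minimum degree, we can orient the subgraph induced by the support of
$z$ with all out-degrees at most $h^2$. Then
\[
2\sum_{T\to T'}|z_Tz_{T'}|\le\sum_{T\to T'}
\Big(\frac{\sqrt Q}{h}z_T^2+\frac h{\sqrt Q}z_{T'}^2\Big)\le2h\sqrt Q\sum_Tz_T^2,
\]
where the last sum is over the hyperedges with label $\alpha$ or $\alpha'$. Each
label is in fewer than $\Delta$ pairs, and
$2\Delta q_0+2\Delta h\sqrt Q\le\varepsilon Q$.
\end{proof}

A set that is close to a sparse real combination of hyperedges contains a large
packing.

\begin{lemma}\label{lem:round}
Let $S\subseteq K\times Y$ and $\mu=|S|/q$. Suppose that $\one_S=M^\top z+y$, where
$z$ is sparse and $\|y\|^2\le\varepsilon\mu$. Then there are at least $\mu/8$
hyperedges whose sets of real items are pairwise disjoint and contained in $S$.
\end{lemma}
\begin{proof}
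Lemma~\ref{lem:gram} gives $\mu/2\le\|z\|^2\le2\mu$. Let $d(x)$ be the distance
from $x$ to $\{0,1\}$. All real numbers $x_1,x_2,\dots$ satisfy
\begin{equation}\label{eq:dist}
d\Big(\sum_ix_i\Big)^2\ge\sum_id(x_i)^2-\frac32\sum_{i\ne j}|x_ix_j|,
\end{equation}
where the last sum is over ordered pairs. Indeed, let $|x_1|$ be largest and put
$s=\sum_{i>1}|x_i|$. Since $d$ is $1$-Lipschitz and $d(x)\le|x|$, the left side is
at least $d(x_1)^2-2|x_1|s$. Moreover $\sum_{i>1}d(x_i)^2\le|x_1|s$ and
$\sum_{i\ne j}|x_ix_j|\ge2|x_1|s$.

Let $\hat z$ be a $0/1$ vector nearest to $z$. Apply~\eqref{eq:dist} to each entry
of $M^\top z$ and sum. With Lemma~\ref{lem:gram}, we get
$\|y\|^2\ge q\|z-\hat z\|^2-\frac32\varepsilon q\|z\|^2$. Hence
$\|z-\hat z\|^2\le4\varepsilon\mu$, and by the triangle inequality $\hat z$
selects at least $\mu/4$ hyperedges.

The vector $\one_S-M^\top\hat z=y+M^\top(z-\hat z)$ is integral. Its restriction
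to the real items has squared norm at most
\[
2\varepsilon\mu+2\cdot2\Delta q_0\cdot4\varepsilon\mu\le18\Delta q_0\varepsilon\mu .
\]
Discard every hyperedge containing a real item at which this vector is nonzero.
We discard at most $36\Delta^2q_0\varepsilon\mu\le\mu/8$ hyperedges. Each real
item of a remaining selected hyperedge lies in $S$ and in no other selected
hyperedge.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gadget}]
Let $P=(\mathrm{Id}-M^\top M/q)^h$. We apply $P$ only to vectors with at most
$4qk^2$ nonzero entries. All vectors that arise along the way have at most
$4qk^2(2\Delta q)^{h+1}=2^{O(h\log h)}$ nonzero entries, so they are sparse.
Lemma~\ref{lem:gram} gives
\[
\|x-M^\top Mx/q\|^2\le\|x\|^2-(1-\varepsilon)\|Mx\|^2/q
\]
for each of them. So $\|P\one_{\{i\}}\|\le1$ for every $i\in K\times Y$. For a
hyperedge $T$ we have $P\one_T=M^\top(-H/q)^h\one_{\{T\}}$. Applying
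Lemma~\ref{lem:gram} to the principal submatrix of $H$ involved yields
\begin{equation}\label{eq:PT}
\|P\one_T\|\le\sqrt{2q}\,\varepsilon^h\le k^{-4}.
\end{equation}

We use the small-bias spaces of~\cite{NN,AGHP}. Given $\ell,t,\beta$, they provide
a list of $(2^t\beta^{-1}\log\ell)^{O(1)}$ vectors in $\{\pm1\}^\ell$ on which every
product of between $1$ and $t$ distinct coordinates has mean in $[-\beta,\beta]$.
The list can be built in time polynomial in $\ell$ and its length. Take
$\ell=|K\times Y|$, $t=2h$ and $\beta=2^{-h^3}$, and append the negative of every
vector. Call the resulting list $\Omega$. Its length is
$2^{O(h^3)}(\log m)^{O(1)}$. Since $\log m\ge h^4$, we have $hqk^2|\Omega|\le m$.

A sparse $x$ satisfies $\|x\|_1^2\le2^{h^2}\|x\|^2$. Expanding the powers and
comparing with independent signs, we therefore get
\begin{equation}\label{eq:mom}
\tfrac12\|x\|^2\le\E\langle x,w\rangle^2\le2\|x\|^2,\qquad
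\E\langle x,w\rangle^{2h}\le\big((2h)^h+1\big)\|x\|^{2h}.
\end{equation}
For $i\in K\times Y$ let $Z_i=\langle P\one_{\{i\}},w\rangle/h$. To define
$f(i,w)$, clip $Z_i$ to $[-1,1]$, multiply by $k^2$, round toward zero, and add
$k^2$. Property (a) holds because $\Omega$ is closed under negation.

The difference between $f(i,w)/k^2-1$ and $Z_i$ is at most $k^{-2}+|Z_i|^h$ in
absolute value. By~\eqref{eq:mom}, its $L^2(\Omega)$ norm is at most $2k^{-2}$.
Thus
\begin{equation}\label{eq:err}
\big\|f(S,w)/k^2-|S|-\langle P\one_S,w\rangle/h\big\|_{L^2(\Omega)}\le2|S|/k^2 .
\end{equation}
For a hyperedge $T$, inequalities \eqref{eq:PT}--\eqref{eq:err} give
$\E|f(T,w)-qk^2|\le2q+1\le qk/8$. This proves (b).

Now let $S$ be balanced. If $\|P\one_S\|^2>\varepsilon|S|/q$, then by
\eqref{eq:mom} and~\eqref{eq:err} the standard deviation of $f(S,w)/k^2$ is at
least
\[
\sqrt{2\tau|S|}-2|S|/k^2\ge\sqrt{|S|}\,\big(\sqrt{2\tau}-4\sqrt q/k\big)\ge\sqrt{\tau|S|},
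\]
a contradiction. Expanding $P$ shows that $\one_S-P\one_S=M^\top z$ for a sparse
$z$. So Lemma~\ref{lem:round} applies with $y=P\one_S$. If $\varphi$ is
unsatisfiable, at most $\theta D|K'|$ hyperedges with keys in $K'$ can have
pairwise disjoint sets of real items. Disjoint balanced subsets of $K'\times Y$
therefore have total size at most $8q\theta D|K'|=|K'|m/(8h)$. This proves (c).
\end{proof}

\section{Complexity and Inapproximability}\label{sec:hard}

We can now prove the two lower bounds.

\begin{theorem}\label{thm:k}
There is a constant $C$ such that, for every sufficiently large fixed $k$, it is
NP-hard to approximate \SM\ with at most $k$ red costs within $k/(\log k)^C$.
\end{theorem}

\begin{theorem}\label{thm:n}
There is a constant $C$ with the following property. Let $x$ be one of the
parameters $n$, $b$, $W$. If a deterministic quasi-polynomial-time algorithm
approximates \SM\ within $\log x/(\log\log x)^C$ for all large $x$, then 3SAT can
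be solved in time $2^{O(N^\delta)}$ for every $\delta>0$.
\end{theorem}

We construct an instance with $\OPT\ge k/16$ if $\varphi$ is satisfiable, and
$\OPT\le h^{O(1)}$ if it is not.

Here is the idea. Blue edges join ``demand'' to ``supply''. To earn revenue at
cost $c_t$, the leader needs many small parts in $\cP_t$. To go on earning at
lower costs, these parts must keep both demand and supply. We attach a gadget to
every dyadic interval of $[k]$. A small part created during the interval either
is balanced for its gadget or makes the ratio of supply to demand fluctuate.
Lemma~\ref{lem:mart} limits the total fluctuation. If $\varphi$ is unsatisfiable,
balanced parts cover at most a $1/(2h)$ fraction of the demand in each interval.
The indices after $t$ split into at most $h$ dyadic intervals, so long nested
sequences of balanced parts are rare.

\subsection{The construction}

An \emph{interval} will mean a dyadic interval of $[k]$. These are the nodes of a
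binary tree of height $h$, with root $[k]$ and leaves $\{1\},\dots,\{k\}$. Write
this tree as a sequence of $4k-2$ brackets: an interval is opened, its two halves
are written in order, and it is closed. Let $p_t$ be the position of the opening
bracket of $\{t\}$. A \emph{word} has one letter at each bracket, and its
\emph{$p$-prefix} consists of its first $p$ letters.

A \emph{demand word} has a letter $x\in[D]$ at each opening bracket. At the
closing bracket of an interval $J$ it has a triple $(j,w,i)$ with $w\in\Omega$ and
$i\in[qk^2]$. The \emph{flag} $j$ ranges over $\{0,\dots,h-1\}$ if $|J|>1$, and
equals $0$ if $|J|=1$. The \emph{pattern} $\pi$ of a word is the set of
inclusion-maximal intervals with flag $0$. It is a partition of $[k]$.

A \emph{supply word} is defined in the same way, except at the two brackets of each
interval $I$ of its pattern:
\begin{itemize}
\item the opening letter is an item $r\in Y$ (we regard $Y$ and $[D]$ as
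disjoint);
\item the closing letter is $(0,w,i)$ with $w\in\Omega$ and
$1\le i\le f(\kappa,r,w)$.
\end{itemize}
Here $\kappa\in K$ encodes the string of all letters before the closing bracket of
$I$, with $r$ omitted. There are at most $(2m)^{4k}\le|K|$ such strings, and for
each $I$ we fix an injective encoding.

Let $\cU$ and $\cS$ be the sets of demand and supply words, and let $n_t$ be the
number of $p_t$-prefixes of demand words. The \emph{signature} of a word consists
of its pattern and, for each $I$ in the pattern, all letters strictly between the
brackets of $I$ and the entry $w$ of the closing letter of $I$. The graph is as
follows:
\begin{itemize}
\item the vertices are the $p_k$-prefixes of the words in $\cU\cup\cS$;
\item any two vertices are joined by a red edge of cost $c_t=1/n_t$, where $t$ is
the least index for which their $p_t$-prefixes differ;
\item for each demand word and each supply word with the same signature, a blue
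edge joins their $p_k$-prefixes.
\end{itemize}
There are exactly $k$ red costs, and the $t$-clusters correspond to the
$p_t$-prefixes. We say that a word lies in a set of vertices if its $p_k$-prefix
does.

Probabilities will refer to a uniformly random demand word. Its letters are
independent. Since $(1-1/h)^h\ge1/4$, we have
\begin{equation}\label{eq:pat}
\Pr[I\in\pi]\ge\frac1{4h}\ \text{ for every interval }I,\qquad
\Pr[\{t\}\in\pi]\ge\frac14\ \text{ for every }t.
\end{equation}

\subsection{Satisfiable formulas}

\begin{lemma}\label{lem:yes}
If $\varphi$ is satisfiable, then $\OPT\ge k/16$.
\end{lemma}
\begin{proof}
Order $Y$, and take $T_1,\dots,T_D$ from Proposition~\ref{prop:gadget}(b). Define
$\Psi:\cS\to\cU$ by changing two letters for each interval of the pattern.
Replace the opening letter $r$ by the index $x$ with $r\in T_x$. In the closing
letter, replace $i$ by
\[
\min\Big\{qk^2,\ i+\sum_{r'\in T_x,\ r'<r}f(\kappa,r',w)\Big\}.
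\]
This map preserves signatures. The $p$-prefix of $\Psi(y)$ depends only on the
$p$-prefix of $y$, because the opening letters of a supply word reveal its
pattern.

Take a random demand word, condition on its pattern, and try to build a preimage
from left to right. At the closing bracket of a pattern interval, $x$ and $\kappa$
are already determined, while $w$ and $i$ are uniform and independent of the past.
A suitable item and closing letter exist unless $i>f(\{\kappa\}\times T_x,w)$. By
(b), this has probability at most $1/(8k)$. A pattern has at most $k$ intervals,
so $|\Psi(\cS)|\ge\frac78|\cU|$.

Let $\cP_t$ have one part for each demand $p_t$-prefix. The part contains the
demand words with that prefix, and the supply words whose images have that
prefix. These partitions are nested, and their parts are unions of $t$-clusters.

Suppose that $z=\Psi(y)$ has $\{t\}$ in its pattern. Change the letter of $z$ at
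position $p_t$. The new word $z'$ has the same signature, so $y$ and $z'$ give a
blue edge. This edge joins the part of $z$ to another part of $\cP_t$, inside one
part of $\cP_{t-1}$. By~\eqref{eq:pat}, at least $(\frac14-\frac18)n_t$ parts are
incident to such edges. After contracting the parts, these edges therefore contain
a forest $F_t$ of size at least $n_t/16$. Now apply Lemma~\ref{lem:hier}.
\end{proof}

\subsection{Unsatisfiable formulas}

Assume that $\varphi$ is unsatisfiable, and fix a hierarchy.

For $0\le p\le4k-2$, let $t(p)$ be the number of indices $t$ with $p_t\le p$. An
interval is \emph{open at $p$} if exactly one of its brackets is among the first
$p$. Two words are in the same \emph{cell at $p$} if
\begin{itemize}
\item their patterns agree on the intervals opened in the first $p$ positions;
\item their signatures agree on the letters in the first $p$ positions; and
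\item they lie in the same part of $\cP_{t(p)}$.
\end{itemize}
The cells at $p+1$ refine those at $p$. A cell is \emph{mixed} if it has words of
both kinds. For a cell $C$ at $p$, let $a(C)$ and $s(C)$ be the numbers of distinct
$p$-prefixes of its demand and supply words. If $a(C)>0$, put
$\rho(C)=|C\cap\cS|/|C\cap\cU|$.

Generate a word with a given pattern from left to right. The number of choices at
a bracket does not depend on earlier choices. It is the same for both kinds of
words, except at the brackets of a pattern interval. There a supply word has $q$
times as many choices at the opening bracket and, by
Proposition~\ref{prop:gadget}(a), $1/q$ times as many at the closing bracket. It
follows that $|\cS|=|\cU|$ and
\begin{equation}\label{eq:rho}
\rho(C)=\begin{cases}
s(C)/(q\,a(C))&\text{if a pattern interval is open at }p,\\
s(C)/a(C)&\text{otherwise.}
\end{cases}
\end{equation}
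Let $\rho_p$ be the value of $\rho$ on the cell at $p$ of the random demand word.
Since cells are nested, $(\rho_p)$ is a nonnegative supermartingale with
$\rho_0=1$.

For an interval $I$, let $I^-$ be the position just before its opening bracket,
$I^\circ$ the position just before its closing bracket, and $I^+=I^\circ+1$. An
\emph{$I$-cell} is a cell at $I^\circ$ whose words have $I$ in their pattern. If
$n_I$ is the number of demand $I^\circ$-prefixes, every $I$-cell $C$ satisfies
\begin{equation}\label{eq:meas}
\frac{|C\cap\cU|}{|\cU|}=\frac{a(C)\Pr[I\in\pi]}{n_I},\qquad
\frac{|C\cap\cS|}{|\cS|}=\frac{s(C)\Pr[I\in\pi]}{q\,n_I}.
\end{equation}
Call $I$ \emph{$\alpha$-small} for a demand word if the word lies in a mixed
$I$-cell $C$ with $a(C)\le\alpha$. Let $X_\alpha$ be the number of $\alpha$-small
intervals. Our first step is to bound the revenue by these counts.

\begin{lemma}\label{lem:rev}
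The value of the hierarchy is at most
$4h\big(2+q+2\sum_\alpha\E X_\alpha/\alpha\big)$, where $\alpha$ ranges over
$1,2,4,\dots,k$.
\end{lemma}
\begin{proof}
Fix $I$. Consider the cells at positions where $I$ is open whose words have $I$ in
their pattern. Call such a cell \emph{live} if it lies in a mixed cell at $I^-$.
For $t\in I$, let $\ell_t$ be the number of live cells at $p_t$. Let $F_{t,I}$
consist of the edges of $F_t$ whose two words have $I$ in their pattern.

The two words of such an edge have the same signature and lie in the same part of
$\cP_{t-1}$. So they share a cell at $I^-$, and their cells at $p_t$ are live. Each
cell at $p_t$ lies in one part of $\cP_t$. Hence $F_{t,I}$ is a forest on the live
cells, and $|F_{t,I}|\le\ell_t$.

We can say more if $t-1\in I$. All positions from $p_{t-1}+1$ to $p_t$ are then
strictly between the brackets of $I$. The letters in these positions split each
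live cell at $p_{t-1}$ into exactly $n_t/n_{t-1}$ nonempty classes. Each class is a
union of live cells at $p_t$, and each edge of $F_{t,I}$ stays in one class. Thus
$|F_{t,I}|\le\ell_t-\ell_{t-1}n_t/n_{t-1}$. Telescoping gives
\[
\sum_{t\in I}\frac{|F_{t,I}|}{n_t}\le\frac{\ell_{\max I}}{n_{\max I}}
=\frac{\text{number of live $I$-cells}}{n_I}.
\]
The equality holds because the positions after $p_{\max I}$ and up to $I^\circ$
split each cell in the same uniform way. Each edge of $F_t$ belongs to exactly one
$F_{t,I}$. It therefore suffices to sum the weight $1/n_I$ over all $I$ and all
live $I$-cells.

Those that are not mixed are pairwise disjoint. Indeed, if an $I$-cell meets an
$I'$-cell and $I\ne I'$, then $I$ and $I'$ belong to one pattern. Say $I$ comes
first. If the $I'$-cell is live, the $I$-cell contains a mixed cell, so it is
mixed. By \eqref{eq:pat} and~\eqref{eq:meas}, the live cells that are not mixed
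thus have total weight at most $4h(1+q)$.

A mixed $I$-cell $C$ has weight at most $4h\Pr[C]/a(C)$. For every integer $a\ge1$
we have $1/a\le1/k+\sum_{\alpha\ge a}2/\alpha$. As a pattern has at most $k$
intervals, the mixed cells have total weight at most
$4h(1+2\sum_\alpha\E X_\alpha/\alpha)$.
\end{proof}

Fix $\alpha\in[k]$. Let $\chi_J$ be the indicator that $J$ contains an
$\alpha$-small interval, possibly $J$ itself. Put $\bar\rho_p=\min\{\rho_p,8k\}$,
and measure the fluctuation during $J$ by
\[
\Lambda_J=\big(\sqrt{\bar\rho_{J^\circ}}-\sqrt{\bar\rho_{J^-}}\big)^2+
\big(\sqrt{\bar\rho_{J^+}}-\sqrt{\bar\rho_{J^\circ}}\big)^2 .
\]
Intervals of the same length occupy disjoint stretches of the bracket sequence.
For each length, apply Lemma~\ref{lem:mart}(ii) to the subsequence given by the
positions $0$ and $J^-,J^\circ,J^+$. This yields
\begin{equation}\label{eq:total}
\sum_J\E\Lambda_J\le(h+1)(1+\ln(8k))=O(h^2).
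\end{equation}
The next lemma is the only place where we use that $\varphi$ is unsatisfiable.

\begin{lemma}\label{lem:key}
Let $C$ be a cell at $J^-$ in which no pattern interval is open, and suppose that
$1/(2q\alpha)\le\rho(C)\le k$. Then
\[
\E[\chi_J\mid C]\le\frac1{2h}+\frac{8hq\alpha}{\tau}\,\E[\Lambda_J\mid C].
\]
\end{lemma}
\begin{proof}
Let $C'$ be the set of words in $C$ with $J\in\pi$. Within $C$, this just means
that the flag of $J$ is $0$. So $\Pr[C'\mid C]\ge1/h$, and the $J^\circ$-prefix has
the same distribution given $C'$ as given $C$. The set $C'$ is a union of
$J$-cells.

Suppose that $I\subseteq J$ is $\alpha$-small for $z\in C$. Set the flag of $J$ in
$z$ to $0$, and let $A$ be the $J$-cell of the resulting word. We claim that
$a(A)\le\alpha$. Every demand $J^\circ$-prefix of $A$ agrees with $z$ strictly
between the brackets of $J$, so it is determined by its own $I^\circ$-prefix.
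Extend the latter to a demand word with $I\in\pi$. This word lies in $C$. It agrees
with $z$ after the opening bracket of $J$ and up to position $I^\circ$. It also lies
in the same part of $\cP_{\max I}$ as $z$, because $\cP_{\max J}$ refines
$\cP_{\max I}$. The opening letter of $J$ is not in the signature, so the word is in
the $I$-cell of $z$. This proves the claim, and hence
\begin{equation}\label{eq:switch}
\E[\chi_J\mid C]\le\sum_A\Pr[A\mid C'],
\end{equation}
where $A$ ranges over the $J$-cells in $C'$ with $1\le a(A)\le\alpha$.

Identify each supply $J^\circ$-prefix of $C'$ with its key and its item at $J$.
These prefixes form a set $K'\times Y$, and the $J$-cells $A$ give disjoint subsets
$S_A$ of it, with $|S_A|=q\,a(A)\rho(A)$. If $a'$ is the number of demand
$J^\circ$-prefixes of $C'$, then $|K'|m=q\,a'\rho(C)$. We divide the cells
in~\eqref{eq:switch} into three types.

\emph{Type 1: $\rho(A)\notin[\rho(C)/4,\,4\rho(C)]$.} As $4\rho(C)\le8k$, the first
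term of $\Lambda_J$ is at least $\rho(C)/4\ge1/(8q\alpha)$ on $A$.

\emph{Type 2: $\rho(A)$ is in this range, and $S_A$ is not balanced.} Here
$0<|S_A|\le4qk^2$, so $\operatorname{Var}f(S_A,w)\ge\tau k^4|S_A|$. Given $A$, the
entry $w$ of the closing letter of $J$ is uniform. Since $t(J^+)=t(J^\circ)$,
equation~\eqref{eq:rho} gives
\[
\rho_{J^+}=\frac{f(S_A,w)}{qk^2a(A)} .
\]
This variable has mean $\rho(A)$ and is at most $2\rho(A)\le8k$. Its variance is at
least $\tau\rho(A)/(q\,a(A))$. Since $(\sqrt2+1)^2\le6$, we get
\[
\E[\Lambda_J\mid A]\ge\frac{\operatorname{Var}(\rho_{J^+}\mid A)}{6\rho(A)}
\ge\frac{\tau}{6q\alpha}.
\]

\emph{Type 3: $\rho(A)$ is in this range, and $S_A$ is balanced.} Here
$a(A)\le4|S_A|/(q\rho(C))$. By Proposition~\ref{prop:gadget}(c), the total
probability of these cells given $C'$ is
\[
\sum_A\frac{a(A)}{a'}\le\frac4{q\,a'\rho(C)}\cdot\frac{|K'|m}{8h}=\frac1{2h}.
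\]

The first two types have total probability at most
$(8q\alpha/\tau)\E[\Lambda_J\mid C']$, and
$\E[\Lambda_J\mid C']\le h\,\E[\Lambda_J\mid C]$.
\end{proof}

\begin{lemma}\label{lem:no}
If $\varphi$ is unsatisfiable, then $\OPT=O(h^5q/\tau)\le h^{O(1)}$.
\end{lemma}
\begin{proof}
In this proof $J$ ranges over the $k-1$ intervals that are right halves, and $J'$
denotes the corresponding left half. The $\alpha$-small intervals of a word are
disjoint. Together with their ancestors they form a binary tree with $X_\alpha$
leaves. Counting the nodes with two children, and then the nodes at each depth, we
obtain
\[
X_\alpha\le1+\sum_J\chi_{J'}\chi_J,\qquad \sum_J\chi_{J'}\le hX_\alpha .
\]
We split the terms $\chi_{J'}\chi_J$ according to $\rho_{J^-}$.

By Markov's inequality, $\Pr[\rho_{J^-}>k]\le1/k$. The terms with $\rho_{J^-}>k$
thus contribute at most $1$ in expectation.

Suppose that $\rho_{J^-}<1/(2q\alpha)$ and $\chi_J=1$. For an $\alpha$-small
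$I\subseteq J$, equation~\eqref{eq:rho} gives $\rho_{I^\circ}\ge1/(q\alpha)$. So
there is an upcrossing of $[1/(2q\alpha),1/(q\alpha)]$ between $J^-$ and $J^\circ$.
Apply Lemma~\ref{lem:mart}(i) for each of the $h$ possible lengths of $J$. These
terms contribute at most $h$ in expectation.

For the remaining terms, condition on the cell at $J^-$. It determines
$\chi_{J'}$, because cells are nested. If a pattern interval is open at $J^-$, it
strictly contains $J$, and $\chi_J=0$. Otherwise Lemma~\ref{lem:key} applies.
Altogether,
\[
\E X_\alpha\le h+2+\frac1{2h}\sum_J\E\chi_{J'}+\frac{8hq\alpha}\tau\sum_J\E\Lambda_J
\le\frac12\E X_\alpha+O(\alpha h^3q/\tau),
\]
by~\eqref{eq:total}. Hence $\E X_\alpha/\alpha=O(h^3q/\tau)$. Lemmas~\ref{lem:rev}
and~\ref{lem:hier} complete the proof.
\end{proof}

By Lemmas~\ref{lem:yes} and~\ref{lem:no}, there is an absolute constant $C_0$ such
that approximating $\OPT$ within $k/h^{C_0}$ decides whether $\varphi$ is
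satisfiable. The instance has $n,b,W\le m^{16k}$, and is built in time
$2^{kh^{O(1)}\log N}$. Also $n,b,W\ge2^{k-1}$, since $D\ge2$ and every supply word
gives at least one blue edge.

\begin{proof}[Proof of Theorem~\ref{thm:k}]
For fixed $k=2^h$ the reduction takes polynomial time. For other $k$, use the
largest power of two below $k$. The theorem holds with $C=C_0+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:n}]
Fix $\eta>0$ and let $h=\lfloor\eta\log N\rfloor$. For large $N$ we have
$\log N\le h^2$. So $k-1\le\log x\le kh^{C_1}$, where $C_1$ does not depend on
$\eta$. With $C=C_0+C_1+1$, we get $\log x/(\log\log x)^C\le k/h^{C_0}$ for large
$N$. The algorithm therefore decides $\varphi$, in total time
$2^{(kh)^{O(1)}}$. The exponent hidden here depends on the algorithm but not on
$\eta$. As $k\le N^\eta$, the time is $2^{O(N^\delta)}$ when $\eta$ is small enough.
\end{proof}

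\section{Improving on Best-Out-Of-$k$}\label{sec:alg}

We return to arbitrary instances, and show that several prices can be used to beat
the guarantee of a flat rate.

\begin{theorem}\label{thm:alg}
\SM\ can be approximated within $\lambda/2+O(1+\log\lambda)$ in polynomial time.
\end{theorem}

A \emph{token} is a triple $(t,C,e)$, where $C$ is a $t$-cluster and $e$ is a blue
edge with exactly one end in $C$. Its weight is $c_t$. Its \emph{range} is
$\{s,\dots,t\}$, where $s$ is the least index for which the ends of $e$ lie in
different $s$-clusters. Its \emph{center} is the unique integer in the range that
is divisible by the highest power of two. A set of tokens is \emph{admissible} if
any two of them with the same center have disjoint clusters. Since the clusters
form a laminar family, a heaviest admissible set can be found by dynamic
programming, one center at a time. Let $\omega$ be its weight.

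\begin{lemma}\label{lem:token}
Revenue at least $\omega/(3+3\log k)$ can be obtained in polynomial time.
\end{lemma}
\begin{proof}
Take a heaviest admissible set. Draw an arc from $(t,C,e)$ to a token with the same
center if the cluster of that token contains the other end of $e$. Out-degrees are
at most one, so the resulting graph is easily $3$-colored. Keep the heaviest color
class. Within it, keep the tokens whose centers are odd multiples of $2^j$, for
the best $j\le\log k$. The remaining weight is at least $\omega/(3+3\log k)$.

A remaining token with center $i$ has its range strictly between $i-2^j$ and
$i+2^j$. So tokens with different centers have disjoint ranges. It follows that
the remaining tokens have distinct edges. Price each of these edges at the weight
of its token, and all other blue edges at $\infty$.

Consider the cut around $C$ for a remaining token $(t,C,e)$. Red edges in this cut
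cost at least $c_t$. The edges of other tokens with the same center have no end in
$C$. Those with a smaller center have a price above $c_t$. Those with a larger
center lie inside $t$-clusters. Thus $e$ is the first edge of the cut that
Kruskal's algorithm examines, and it is bought.
\end{proof}

Let $r$ be the revenue of Best-out-of-$k$.

\begin{lemma}\label{lem:half}
$\OPT\le(\lambda r+\omega)/2$.
\end{lemma}
\begin{proof}
Put $c_{k+1}=0$ and $d_t=c_t-c_{t+1}$. Let $A_t$ be the size of a largest blue
forest after the $t$-clusters are contracted. Then $r=\max_tc_tA_t$, and the proof
of~\cite[Proposition~3]{C11} shows that $\sum_td_tA_t\le\lambda r$.

Root the MST of an optimal solution, and let $\cP_t$ consist of the components
formed by the edges lighter than $c_t$. Each part spans a subtree. Let $N_t$ be the
number of bought blue edges of price at least $c_t$, so that $\OPT=\sum_td_tN_t$.
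Assign each of these edges to the part of $\cP_t$ that contains its lower end. That
end is the top vertex of the part, so the assigned parts are distinct.

Let $s_t$ of the assigned parts be single $t$-clusters. Each of the other $N_t-s_t$
contains a blue edge between two of its $t$-clusters. One such edge per part,
together with the $N_t$ assigned edges, gives a forest on the $t$-clusters. Hence
$2N_t-s_t\le A_t$, and it remains to show that $\sum_td_ts_t\le\omega$.

For each edge $e$ counted in some $s_t$, take the least such $t$ and form the token
$(t,C,e)$, where $C$ is the assigned part. The edge contributes at most $c_t$ to
the sum. Suppose that two of these tokens, $(t,C,e)$ and $(t',C',e')$ with
$t\ge t'$, have intersecting clusters. Then $C\subseteq C'$. The only tree edge that
leaves $C'$ upward is $e'$, so both ends of $e$ lie in $C'$. The range of the first
token therefore starts after $t'$, and the two centers differ. So these tokens form
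an admissible set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
By Lemmas~\ref{lem:token} and~\ref{lem:half}, the better of Best-out-of-$k$ and the
token solution has ratio at most $\lambda/2+\frac32(1+\log k)$. This suffices if
$\lambda=k$. If $\lambda<4$ or $r=0$, Best-out-of-$k$ alone suffices. In the other
cases we first reduce the number of red costs.

If $\lambda=1+\ln W$, let $\ell=c_k$ and $u=c_1$. Otherwise let $\ell=r/(b\lambda)$
and $u=r$. In both cases, every edge bought in an optimal solution has price at
most $u$. Round each red cost down to the set consisting of $0$ and the numbers
$\ell(1+1/\lambda)^j\le u$ with $j\ge0$. This set has $O(\lambda^2)$ elements.

Round the finite optimal prices in the same way. The bought edges with a given
rounded price still form a forest after all edges of smaller rounded weight are
contracted. A price $p$ becomes at least $(1-1/\lambda)p-r/(b\lambda)$. So the
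rounded instance has optimum at least $(1-2/\lambda)\OPT$.

After the red edges of cost zero are contracted, the rounded instance has
parameter at most $\lambda$ and has $O(\lambda^2)$ red costs. We can thus
approximate it within $\lambda/2+O(\log\lambda)$. Restoring the original, higher red
costs does not decrease the number of blue edges bought at any price. The final
ratio is $(\lambda/2+O(\log\lambda))/(1-2/\lambda)=\lambda/2+O(\log\lambda)$.
\end{proof}

If $\mathrm P\ne\mathrm{NP}$, the best polynomial-time ratio for a large fixed number
$k$ of red costs thus lies between $k/(\log k)^C$ and $k/2+O(\log k)$. We do not
know whether it is $o(k)$.

\end{document}
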